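# A short proof of the complexity theorem for an adaptive trust-region method without function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the worst-case complexity theorem of Grapiglia and Stella for their trust-region method without function evaluations. The assumptions are theirs: the objective is bounded from below, its gradient is Lipschitz continuous, and the model Hessians are uniformly bounded. The proof rests on a single potential function, needs no case analysis on the scaling coefficient, and gives smaller constants. For the flexible variant of the method, it also yields an $\mathcal O(|\log\epsilon|^2\epsilon^{-2})$ bound that depends only on the initial data and the problem constants. Under the two further boundedness assumptions used by Grapiglia and Stella, it improves their $\mathcal O(|\log\epsilon|\epsilon^{-2})$ bound to $\mathcal O(\epsilon^{-2})$.

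**Keywords** Unconstrained optimization · Trust-region method · Worst-case complexity · Potential function

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded from below and has a Lipschitz continuous gradient. Classical trust-region methods for (1.1) use values of $f$ to adjust the radius [2]. The AdaTrust method of Grapiglia and Stella [5] uses only gradients. Following Fan and Yuan [3], it takes a radius of the form $\|\nabla f(x_k)\|/b_k$. The coefficient $b_k$ grows by the WNGrad rule of Wu, Ward and Bottou [10]. In the *flexible* variant it may also be reset to a smaller value whenever the gradient norm has dropped by a fixed factor, while the *conservative* variant has no such resets. Related methods exist for Riemannian [6] and multiobjective [4] problems.

For bounded model Hessians, the main theorem of [5] bounds the number of iterations needed to reach $\|\nabla f(x_k)\|\le\epsilon$. The bound is $\mathcal O(\epsilon^{-2})$ for the conservative variant. For the flexible variant it has an extra logarithmic factor, and its constant depends on the values of $f(x_k)$ and $b_k$ at the resets. The proof in [5], the only one we know, uses six lemmas and follows the pattern of [10]. It cuts each run between resets at the first index where $b_k$ passes a threshold, counts the iterations on the two sides separately, and controls $b_k$ and $f(x_k)$ at the crossing through several cases.

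For AdaGrad weights there are proofs without such a cut, for example that of Gratton, Jerad and Toint [7]. They use the fact that the squared weight is comparable to a constant plus the sum of the squared gradients. Squaring the WNGrad rule produces additional fourth-order terms, so those proofs do not apply as they stand.

Here we prove the theorem of [5], including its explicit constants, from two short lemmas about the potential

$$\Psi_k=4\big(f(x_k)-f_{low}\big)+b_k ,$$

where $f_{low}$ is a lower bound on $f$. At every iteration, whatever the size of $b_k$, this potential increases by at most a constant times $\|\nabla f(x_k)\|^2/b_k^3$. Between resets these errors telescope, so $b_k$ stays bounded. Since $b_k^2$ dominates the accumulated squared gradient norms, the theorem follows.

Several ingredients are known. Potentials that combine the objective with a step parameter are standard for trust-region methods that evaluate $f$ [1, 9]. The growth of $b_k$ is compared with the decrease of $f$ in [5, 10], but only beyond the threshold. The squared update appears in [10], and our telescoping estimate is an analogue of a familiar AdaGrad inequality [7, Lemma 3.1]. Our contribution is a comparison that holds at all iterations with a summable error, which makes the threshold unnecessary.

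Section 2 recalls the method, proves the theorem and derives two corollaries. Section 3 summarizes the results.

## 2 The method and its worst-case complexity analysis

We write $g_k=\nabla f(x_k)$, use the Euclidean norm, and read $1/\|B_k\|$ as $+\infty$ when $B_k=0$. The method of [5] is the following.

**Algorithm 1. AdaTrust**

**Step 0.** Take $x_0\in\mathbb R^n$, $b_0\ge b_{\min}>0$ and $\alpha\in[0,1)$. Put $\omega_0=\|g_0\|$ and $k:=0$.

**Step 1.** Select a symmetric matrix $B_k$ and a step $d_k$ with

$$\|d_k\|\le \frac{\|g_k\|}{b_k}, \tag{2.1}$$

$$g_k^Td_k+\frac12 d_k^TB_kd_k\le-\frac{\|g_k\|^2}{2}\min\left\{\frac1{b_k},\frac1{\|B_k\|}\right\}. \tag{2.2}$$

Put $x_{k+1}=x_k+d_k$.

**Step 2.** With any $\hat b_k\in[b_{\min},b_k]$, put

$$(b_{k+1},\omega_{k+1})=\begin{cases}\big(\hat b_k,\ \|g_{k+1}\|\big), & \text{if } \|g_{k+1}\|\le\alpha\omega_k,\\[1mm] \left(b_k+\dfrac{\|g_{k+1}\|^2}{b_k},\ \omega_k\right), & \text{otherwise.}\end{cases} \tag{2.3}$$

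Increase $k$ by one and return to Step 1.

The conservative variant has $\alpha=0$, and the flexible variant has $\alpha\in(0,1)$. In both, $b_k\ge b_{\min}$ for all $k$. We work under the assumptions of [5]:

**A1.** $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**A2.** $f\ge f_{low}$ on $\mathbb R^n$ for some $f_{low}\in\mathbb R$.

**A3.** $\|B_k\|\le M$ for all $k$, for some $M>0$.

The only result we quote is the standard consequence of A1 [8, Lemma 1.2.3]

$$f(x+d)\le f(x)+\nabla f(x)^Td+\frac L2\|d\|^2\qquad\text{for all } x,d\in\mathbb R^n. \tag{2.4}$$

Define

$$\Psi_k=4\big(f(x_k)-f_{low}\big)+b_k,\qquad \tilde L=2(L+M),\qquad \kappa=\frac5{b_{\min}}+\frac{4L}{b_{\min}^2}+\frac{L^2}{b_{\min}^3}.$$

By A2, $\Psi_k\ge b_k$. The first lemma bounds the change of the potential in one iteration.

**Lemma 1** *Under A1–A3, for every $k\ge0$,*

$$\Psi_{k+1}-\Psi_k\le\min\left\{\kappa,\ \frac{2\tilde L^2}{b_k^3}\right\}\|g_k\|^2. \tag{2.5}$$

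*Proof* By A1 and (2.1), $\|g_{k+1}\|\le(1+L/b_k)\|g_k\|$. In both branches of (2.3), $b_{k+1}-b_k\le\|g_{k+1}\|^2/b_k$. Together with (2.4) and (2.1), these give

$$\Psi_{k+1}-\Psi_k\le 4g_k^Td_k+\left[\frac{2L}{b_k}+\left(1+\frac L{b_k}\right)^2\right]\frac{\|g_k\|^2}{b_k}. \tag{2.6}$$

Inserting $g_k^Td_k\le\|g_k\|^2/b_k$ in (2.6) and using $b_k\ge b_{\min}$, we obtain the bound $\kappa\|g_k\|^2$.

For the other bound, note that the minimum in (2.2) is at least $1/(b_k+M)\ge 1/b_k-M/b_k^2$, and that $|d_k^TB_kd_k|\le M\|g_k\|^2/b_k^2$. Hence (2.2) gives

$$g_k^Td_k\le\left(\frac M{b_k}-\frac12\right)\frac{\|g_k\|^2}{b_k}.$$

Inserting this in (2.6), and using $2t-1\le t^2$ with $t=\tilde L/b_k$, we obtain

$$\Psi_{k+1}-\Psi_k\le\left(\frac{2\tilde L}{b_k}-1+\frac{L^2}{b_k^2}\right)\frac{\|g_k\|^2}{b_k}\le\frac{2\tilde L^2\|g_k\|^2}{b_k^3}. \qquad\square$$

Call an index $k\ge1$ a *reset* if $\|g_k\|\le\alpha\omega_{k-1}$, that is, if $b_k$ comes from the first branch of (2.3). The second lemma sums (2.5) over a run without resets.

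**Lemma 2** *Assume A1–A3. Let $0\le p\le q$, suppose that no $k$ with $p<k\le q$ is a reset, and define*

$$R_p=\Psi_p+\kappa\|g_p\|^2+\frac{2\tilde L^2}{b_{\min}}. \tag{2.7}$$

*Then $\Psi_j\le R_p$ for $p\le j\le q+1$, and*

$$\sum_{k=p}^q\|g_k\|^2\le R_p^2. \tag{2.8}$$

*Proof* For $p<k\le q$ we have $b_k=b_{k-1}+\|g_k\|^2/b_{k-1}\ge b_{k-1}$, and therefore

$$\frac{\|g_k\|^2}{b_k^3}\le\frac{\|g_k\|^2}{b_{k-1}^2b_k}=\frac1{b_{k-1}}-\frac1{b_k}\qquad\text{and}\qquad 2\|g_k\|^2\le b_k^2-b_{k-1}^2. \tag{2.9}$$

Sum (2.5), using its first bound at $k=p$ and its second bound afterwards. By the first part of (2.9), the sum telescopes and gives $\Psi_j\le R_p$ for $p\le j\le q+1$.

In particular $b_q\le\Psi_q\le R_p$, so the second part of (2.9) gives $\sum_{k=p+1}^q\|g_k\|^2\le R_p^2/2$. Finally, $R_p\ge b_{\min}+\|g_p\|^2/b_{\min}\ge2\|g_p\|$, so the term $k=p$ adds at most $R_p^2/4$. $\square$

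Let $k_1<k_2<\cdots$ be the resets, and put $k_0=0$. By (2.3), $\omega_k=\|g_{k_i}\|$ from $k=k_i$ until just before the next reset. Consequently, whenever $k_{i+1}$ exists,

$$\|g_{k_{i+1}}\|\le\alpha\|g_{k_i}\|. \tag{2.10}$$

We can now prove [5, Theorem 1]. The number $r$ below is written $|D_T|$ there.

**Theorem 1** *Assume A1–A3, let $\epsilon>0$, and suppose that the iterates of Algorithm 1 satisfy*

$$\|g_k\|>\epsilon\qquad\text{for } k=0,\dots,T. \tag{2.11}$$

*Let $r$ be the number of resets in $\{1,\dots,T\}$, and for $i=0,\dots,r$ let*

$$C_i=\tilde L^2+4+4\left[b_{k_i}+19\tilde L+\frac{10\tilde L^2}{b_{\min}}+\frac{4L^2+36b_{\min}^2+16b_{\min}L}{2b_{\min}^3}\|g_0\|^2+16\big(f(x_{k_i})-f_{low}\big)\right]^2. \tag{2.12}$$

*If $\alpha=0$, then*

$$T<C_0\,\epsilon^{-2}. \tag{2.13}$$

*If $\alpha\in(0,1)$, then*

$$T<\Big(\max_{0\le i\le r}C_i\Big)\left(\frac{\log(\|g_0\|\epsilon^{-1})}{|\log\alpha|}+1\right)\epsilon^{-2}. \tag{2.14}$$

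*Both bounds remain true with $C_i$ replaced by $R_{k_i}^2$, which is at most $C_i/4$.*

*Proof* Partition $\{0,\dots,T\}$ into consecutive intervals $I_0,\dots,I_r$, where $I_i$ starts at $k_i$. By (2.8) and (2.11), $|I_i|\,\epsilon^2<R_{k_i}^2$. Hence

$$T+1<(r+1)\Big(\max_{0\le i\le r}R_{k_i}^2\Big)\epsilon^{-2}.$$

If $\alpha=0$, a reset requires a zero gradient, so $r=0$. If $\alpha\in(0,1)$, then (2.10) and (2.11) give $\epsilon<\|g_{k_r}\|\le\alpha^r\|g_0\|$, so $r<\log(\|g_0\|\epsilon^{-1})/|\log\alpha|$. This proves both bounds with $R_{k_i}^2$ in place of $C_i$.

Finally, $\|g_{k_i}\|\le\|g_0\|$ by (2.10), so

$$R_{k_i}\le b_{k_i}+\frac{2\tilde L^2}{b_{\min}}+\frac{L^2+5b_{\min}^2+4b_{\min}L}{b_{\min}^3}\|g_0\|^2+4\big(f(x_{k_i})-f_{low}\big).$$

Term by term, this is at most the bracket in (2.12). Thus $4R_{k_i}^2\le C_i$. $\square$

Since Lemma 2 does not involve $\epsilon$, it also gives the convergence results of [5, Corollaries 1 and 2] directly.

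**Corollary 1** *Assume A1–A3. If $\alpha=0$, then $\sum_{k\ge0}\|g_k\|^2\le R_0^2$, and so $g_k\to0$. If $\alpha\in(0,1)$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Let $\alpha=0$. At a reset the gradient vanishes, and by (2.1) it remains zero afterwards. It therefore suffices to apply (2.8), with $p=0$, to the indices before the first reset, or to all indices if there is none.

Let $\alpha\in(0,1)$. If there are infinitely many resets, then $g_{k_i}\to0$ by (2.10). Otherwise, (2.8) with $p$ equal to the last $k_i$ shows that $g_k\to0$. $\square$

For the flexible variant, the constants in (2.14) depend on the run. To bound them independently of $\epsilon$, and so obtain $T=\mathcal O(|\log\epsilon|\epsilon^{-2})$, two more assumptions are made in [5, Corollary 3]:

**A4.** The set $\mathcal F=\{x\in\mathbb R^n:\|\nabla f(x)\|\le\|g_0\|\}$ is bounded.

**A5.** $\hat b_k\le\hat b_{\max}$ for all $k$, for some $\hat b_{\max}>0$.

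The next corollary removes the logarithm under A4 and A5, and gives an a priori bound without them. Its proof uses the geometric summation familiar from restart schemes.

**Corollary 2** *Assume A1–A3 and (2.11), and let $\alpha\in(0,1)$. Put $R=\max_{0\le i\le r}R_{k_i}$ and $E=\kappa\|g_0\|^2+2\tilde L^2/b_{\min}$. Then*

$$T<\left(1+\frac1{1-\alpha^2}\right)R^2\epsilon^{-2}. \tag{2.15}$$

*Moreover, the following hold as $\epsilon\to0$.*

*(a) We have $R\le\Psi_0+\left(\dfrac{\log(\|g_0\|\epsilon^{-1})}{|\log\alpha|}+1\right)E$, and hence $T=\mathcal O(|\log\epsilon|^2\epsilon^{-2})$.*

*(b) If A4 and A5 also hold, then $R\le4(\sup_{\mathcal F}f-f_{low})+\max\{b_0,\hat b_{\max}\}+E<\infty$, and hence $T=\mathcal O(\epsilon^{-2})$.*

*Proof* Let $i<r$ and $k\in I_i$. Either $k=k_i$ or $k$ is not a reset, and in both cases $\|g_k\|>\alpha\|g_{k_i}\|$. By (2.10) and (2.11),

$$\|g_k\|>\alpha\|g_{k_i}\|\ge\|g_{k_{i+1}}\|\ge\alpha^{-(r-1-i)}\|g_{k_r}\|>\alpha^{-(r-1-i)}\epsilon.$$

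Then (2.8) gives $|I_i|<\alpha^{2(r-1-i)}R^2\epsilon^{-2}$. Summing over $i<r$ and adding $|I_r|<R^2\epsilon^{-2}$ proves (2.15).

By (2.7) and (2.10), $R_{k_i}\le\Psi_{k_i}+E$. Lemma 2 gives $\Psi_{k_{i+1}}\le R_{k_i}$ for $i<r$. By induction $R_{k_i}\le\Psi_0+(i+1)E$, and (a) follows from the bound on $r$ in the proof of Theorem 1.

For (b), note that $x_{k_i}\in\mathcal F$ by (2.10), that the continuous function $f$ is bounded on $\mathcal F$ by A4, and that $b_{k_i}\le\max\{b_0,\hat b_{\max}\}$ by A5. Inserting these bounds in $R_{k_i}\le\Psi_{k_i}+E$ completes the proof. $\square$

## 3 Conclusion

Under A1–A3, the complexity theorem of Grapiglia and Stella follows, with smaller constants, from the one-step inequality (2.5) and the two telescoping relations (2.9). The same argument gives square summability of the gradient norms for the conservative variant. For the flexible variant it gives an $\mathcal O(|\log\epsilon|^2\epsilon^{-2})$ bound under A1–A3, and an $\mathcal O(\epsilon^{-2})$ bound under A1–A5. We have not determined whether the logarithmic factor is necessary under A1–A3 alone.
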